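# The Projection–Regularized Newton Method for a Multidimensional Parameter Identification Problem: Convergence, Loss of Order Optimality, and the Role of Mesh Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a finite element mesh regularizes the identification of $a$ in $\operatorname{div}(a\nabla u)=0$ from $L^2$ measurements of $u$ in dimension $d\ge2$. We consider a smooth domain between two electrodes and coefficients in $H^s$, with $s>d/2+1$ an integer. They are known on one electrode and lie near a smooth coefficient whose potential has no critical points. The linearized equation is projected onto Lagrange elements of degree $p$ on quasi-uniform meshes of size $h$.

At a smooth coefficient, the noise amplification is of an order between $h^{-s-1-\gamma}$ and $h^{-s-2}$, where $\gamma=(p+1)/(s+p+3)$. The first order is attained on meshes transversal to the flux lines. For hat functions on the standard planar grid, the exponent is governed by the order of contact between flux lines and mesh lines.

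The boundedness condition used in the original source-free analysis of the projection–regularized Newton method fails under uniform refinement. We prove that the method, with updated derivatives and bounded refinement ratio, nevertheless converges locally without a source condition. For nested or geometrically refined meshes, however, its worst-case error on the classical source set is at least of order $\delta^{(s+1)/(2s+2+\gamma)}$, whatever the stopping index. This order is attained on transversal meshes and falls short of the optimal order $\sqrt\delta$.

**Key words.** Nonlinear ill–posed problems, regularization by projection, convergence rates, parameter identification, locking

**AMS(MOS) Subject Classifications:** 35R30, 65J15, 65J20, 65N21

**Short title:** Regularization by projection and mesh orientation

## 1 Introduction

A standard nonlinear ill–posed problem is to determine the coefficient $a$ in

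$$-\operatorname{div}(a\nabla u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_0,\qquad u=1\ \text{ on }\Gamma_1 \tag{1}$$

from interior measurements of $u$. Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain whose boundary has the two components $\Gamma_0$ and $\Gamma_1$, and $a$ is known on $\Gamma_0$. With the parameter-to-solution map $F:a\mapsto u$, we seek the solution $a^\dagger$ of

$$F(a)=y,\qquad\text{given } y^\delta \text{ with }\ \|y^\delta-y\|_{L^2}\le\delta . \tag{2}$$

Kaltenbacher [9] proposed to regularize Newton's method for such problems by discretization alone. Let $Q_h$ be the $L^2$ projection onto a finite element space of mesh size $h$, and set $A^\sharp:=(Q_hA)^\dagger Q_h$ for a linear operator $A$. With $A_n:=F'(a_n)$ and mesh size $h_n$ in the $n$-th step, the method reads

$$a_{n+1}=a_n-A_n^\sharp\big(F(a_n)-y^\delta\big)+(I-A_n^\sharp A_n)(a_0-a_n). \tag{3}$$

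Convergence rates are studied under source conditions

$$a_0-a^\dagger=\big(F'(a^\dagger)^*F'(a^\dagger)\big)^\nu\omega . \tag{4}$$

For $\nu=\frac12$ and small $\omega$, Tikhonov regularization yields the rate $O(\sqrt\delta)$, see [3].

The part of the main theorem of [9] that needs no source condition concerns a frozen derivative, and it rests on the bound

$$\sup_n\|A_nA_n^\sharp\|<\infty . \tag{5}$$

This bound is regarded there as natural for finite elements. The theory is motivated by the diffusion equation in arbitrary dimension and applied, with the rate $O(\sqrt\delta)$, to $d=1$. We ask what becomes of (5), of convergence, and of the rate when $d\ge2$.

Regularization by projection has been studied extensively, see [15], [19], [10], [13], [7], and, for projection in preimage space, [11], [12]. The order optimality results of this theory require an approximation estimate and a stability estimate of matching orders. These are typically derived from a two-sided bound for the operator in a Sobolev or Hilbert scale. Condition (5) is also assumed in the analysis of the discrepancy principle in [7, Theorem 2.7].

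For $d\ge2$ no such two-sided bound holds. Recovering $a$ means solving a transport equation along the flux lines, that is, the integral curves of $\nabla u$ (see [17], and [16] for statistical consequences). As a result, $F'(a)$ smooths one order more on functions that oscillate only across the flux lines. Finite element error bounds for output least squares formulations are given in [4], [8]. We know of no determination of the stability of the projected equation in this situation, and of no convergence proof for (3) without a source condition.

We take coefficients in $H^s$ and elements of degree $p$ on quasi-uniform meshes. We assume that $s>d/2+1$, that $a_0$ is smooth, and that $F(a_0)$ has no critical points. The answers involve the number

$$\gamma:=\frac{p+1}{s+p+3}\in(0,1). \tag{6}$$

* For $A=F'(a_0)$, one always has $ch^{-s-1-\gamma}\le\|A^\sharp\|\le Ch^{-s-2}$ for small $h$. The lower order is attained if all facets are transversal to the flux lines. Under uniform refinement of any fixed mesh, $\|AA^\sharp\|\ge ch^{-\gamma}$, so (5) fails (Theorem 1).
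* If $h_n/h_{n+1}$ is bounded, the iteration (3) still converges locally in $H^s$ without a source condition, and with rates under (4) for $\nu\le\frac12$ (Theorem 2).
* For $\nu=\frac12$ and nested or geometrically refined meshes, no stopping rule gives a worst-case error of smaller order than $\delta^{(s+1)/(2s+2+\gamma)}$. This order is attained on transversal meshes (Theorem 3).

The exponent $\gamma$ is due to locking, the inability of unaligned elements to represent functions that are constant along a vector field. This effect is familiar from anisotropic diffusion [1]. Here it is beneficial, since such functions are the most unstable ones. In the convergence proof, the quadratic Newton remainder compensates for the lost derivative, an idea that goes back to Nash and Moser [14].

Section 2 contains these results. In Section 3 we determine the stability exponent of hat functions on the standard planar grid. Three lemmas on the forward operator are proved in the Appendix.

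Throughout, $c$ and $C$ denote positive constants, independent of $h$, $n$ and $\delta$, whose values may change. We write $\|\cdot\|_k$ for the norm of $H^k(\Omega)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|$ for its norm and for operator norms.

## 2 Stability of the projected equation. Convergence analysis.

Let $d\ge2$. Our standing assumptions are

$$s\in\mathbb N,\quad s>\tfrac d2+1,\qquad 0<a_0\in C^\infty(\overline\Omega),\qquad \nabla u_0\neq0\ \text{ on }\overline\Omega,\ \text{ where } u_0:=F(a_0). \tag{7}$$

The last condition holds, for instance, for constant $a_0$ on a spherical shell and, by conformal mapping, on any smooth doubly connected planar domain. We set

$$X:=\{b\in H^s(\Omega): b|_{\Gamma_0}=0\},\qquad Y:=L^2(\Omega),\qquad \mathcal B:=\{a\in a_0+X:\|a-a_0\|_s\le2\rho\}.$$

Here $\rho$ is sufficiently small. All constants remain valid when $\rho$ is decreased.

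For $a\in\mathcal B$ we abbreviate
$$u:=F(a),\qquad A:=F'(a):X\to Y,\qquad Z:=\nabla u\cdot\nabla,$$
and we let $L_a:=-\operatorname{div}(a\nabla\,\cdot\,)$ with homogeneous Dirichlet conditions. Then

$$Ab=L_a^{-1}\operatorname{div}(b\nabla u),\qquad \langle Ab,L_az\rangle=-\langle b,Zz\rangle\quad\text{for } z\in H^2\cap H^1_0 . \tag{8}$$

We also use the norm $[e]:=\|e\|_{L^\infty}+\|\nabla e\|_{L^{\max\{d,3\}}}$, which is bounded by $C\|e\|_s$.

**Lemma 1.** *Let $a,\bar a\in\mathcal B$, $e:=\bar a-a$, $w:=F(\bar a)-F(a)$, and $b\in X$. Then $\|w\|_{s+1}\le C\|e\|_s$ and*

$$\|Ab\|_{k+1}\le C\|b\|_k,\qquad \|(F'(\bar a)-A)b\|_{k+1}\le C\|e\|_s\|b\|_k\qquad(k=0,s), \tag{9}$$

$$\|w-Ae\|\le C[e]\,\|w\|,\qquad \|(F'(\bar a)-A)b\|\le C\big([e]\,\|Ab\|+[b]\,\|w\|\big). \tag{10}$$

*For $0<h\le1$ and $\mathcal E:=\|e\|_s+h^{-s-1}\|w\|$ one has*

$$\|e\|\le Ch^{s-1}\mathcal E,\qquad [e]\le Ch\,\mathcal E . \tag{11}$$

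*The estimates (11) also hold with $(b,Ab)$ in place of $(e,w)$.*

*Proof.* See the Appendix.

The first estimate in (10) is a tangential cone condition of the kind used in [6], [5]. The next lemma shows that derivatives along the flux lines are easier to produce in the range of $A$ than general functions, by one order.

**Lemma 2.** *Let $a\in\mathcal B$ and $\phi\in C_0^\infty(\Omega)$. There is a $b\in X$ with*

$$\|b\|\le C\|\phi\|_2,\qquad\|b\|_s\le C\|\phi\|_{s+2},\qquad\|Ab-\phi\|\le C\|a-a_0\|_s\|\phi\| . \tag{12}$$

*Moreover, for all $v\in Y$,*

$$|\langle v,Z\phi\rangle|\le C\big(\|A^*v\|_s\|\phi\|_{s+2}+\|v\|\,\|\phi\|\big). \tag{13}$$

*Proof.* See the Appendix.

The additional order in (12) cannot be avoided.

**Lemma 3.** *For every ball $G\subset\Omega$ and all small $\eta>0$ there is a $\psi_\eta\in C_0^\infty(G)$ with $\|\psi_\eta\|=1$ such that, for all $k\in\mathbb N$ and $f\in H^k(\Omega)$,*

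$$\|\psi_\eta\|_k\le C_k\eta^{-k},\qquad|\langle f,\psi_\eta\rangle|\le C_k\eta^k\|f\|_k,\qquad\|F'(a_0)^*\psi_\eta\|_s\le C\eta^{s+2}. \tag{14}$$

*Proof.* See the Appendix.

We now describe the discretization. Let $\mathcal T_h$, $h\le1$, be conforming simplicial meshes of $\mathbb R^d$. Each simplex has diameter at most $h$ and contains a ball of radius $ch$. Fix $p\ge1$, and let $Y_h$ consist of the continuous piecewise polynomials of degree $p$ that are supported in $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h\}$. This choice avoids curved elements.

The projection $Q_h$ onto $Y_h$ satisfies

$$\|(I-Q_h)f\|\le Ch^k\|f\|_k\qquad\text{for } f\in H^k_0(\Omega),\ 1\le k\le p+1 . \tag{15}$$

Indeed, take a quasi-interpolant of the zero extension of $f$ and omit the basis functions near $\partial\Omega$. The omitted part is controlled by the $L^2$ norm of $f$ on a boundary strip of width $Ch$, which is at most $Ch^k\|f\|_k$.

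Apply (15) with $k=1$ to $f=Ab$, and use $h\|f\|_1\le\varepsilon\|f\|+C_\varepsilon h^{s+1}\|f\|_{s+1}$ and (9). This gives

$$\|Ab\|\le C\big(\|Q_hAb\|+h^{s+1}\|b\|_s\big). \tag{16}$$

Together with (11) we obtain

$$Q_hAb=0\quad\Longrightarrow\quad\|Ab\|\le Ch^{s+1}\|b\|_s,\qquad\|b\|\le Ch^{s-1}\|b\|_s . \tag{17}$$

To separate scales we use mollifiers that only sample the interior of $\Omega$:
$$S_\eta v(x):=\sum_i\chi_i(x)\int k_i(\xi)\,v(x+\eta\xi)\,d\xi .$$
Here $(\chi_i)$ is a finite smooth partition of unity on $\overline\Omega$. Each $k_i$ is smooth, is supported in the unit ball, and satisfies $\int k_iq=q(0)$ for all polynomials $q$ of degree at most $p$. By the interior cone property we can arrange that $x+\eta\operatorname{supp}k_i\subset\Omega$ for $x\in\overline\Omega\cap\operatorname{supp}\chi_i$ and small $\eta$.

For $\varphi\in Y$ we then have $S_\eta^*\varphi\in C_0^\infty(\Omega)$ and $\|S_\eta^*\varphi\|_k\le C\eta^{-k}\|\varphi\|$. Inserting $\phi=S_\eta^*\varphi$ into (12) yields

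$$\|S_\eta v\|\le C\eta^{-s-2}\|A^*v\|_s+C\|a-a_0\|_s\|v\| . \tag{18}$$

Since $\|v-S_\eta v\|\le C\eta\|\nabla v\|$ on $Y_h$, the inverse inequality provides a fixed $\varepsilon_0>0$ with

$$\|v-S_{\varepsilon_0h}v\|\le\tfrac12\|v\|\qquad\text{for }v\in Y_h . \tag{19}$$

For a facet $E$ of the mesh, let $x_E$ be its barycenter and $n_E$ a unit normal. The following lemma expresses the locking effect. Where the facets cross the flux lines, a finite element function with small $A^*v$ cannot oscillate on small scales.

**Lemma 4.** *Let $a\in\mathcal B$, let $G\subset\Omega$ be measurable, let $0<\lambda\le1$, and let $\eta>0$ be small. Assume that $|n_E\cdot\nabla u(x_E)|\ge\lambda$ for all facets with $x_E\in\Omega$ and $\operatorname{dist}(x_E,G)\le\eta+2h$. Then, for $v\in Y_h$,*

$$\|v-S_\eta v\|_{L^2(G)}\le C\lambda^{-p}\Big(1+\frac\eta h\Big)^{p+1}D,\qquad D:=h^{-s-1}\|A^*v\|_s+h\|v\|, \tag{20}$$

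*where $C$ does not depend on $G$, $\lambda$ or $\eta$.*

*Proof.* We first bound the derivative of $v$ along the flux lines. For a simplex $K\subset\operatorname{supp}v$ with barycenter $x_K$, let
$$Z_K:=\nabla u(x_K)\cdot\nabla,\qquad T_K:=h\|Z_Kv\|_{L^2(K)}.$$
Set $T_K:=0$ for the other simplices, and $T^2:=\sum_KT_K^2$. Let $\varphi_K\in C_0^\infty(\operatorname{int}K)$ be affine images of a fixed nonnegative bump function, and put
$$\phi:=-h^2\sum_K\varphi_KZ_Kv .$$
Then $\|\phi\|_k\le Ch^{1-k}T$. The field $\nabla u$ is Lipschitz continuous. Integration by parts on each simplex and the equivalence of norms on polynomials therefore give
$$\langle v,Z\phi\rangle\ge cT^2-Ch\|v\|T .$$
By (13), the left-hand side is at most $CDT$. Hence $T\le CD$.

Next we compare neighbouring polynomial pieces. Let $v_K$ be the polynomial that equals $v$ on $K$. For a facet $E=K\cap K'$, set $q_E:=v_K-v_{K'}$, and let $\|\cdot\|_E$ be the $L^2$ norm over the ball $B(x_E,h)$. If $q_E\ne0$, then $x_E\in\Omega$. With $Z_E:=\nabla u(x_E)\cdot\nabla$ we then have
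$$h\|Z_Eq_E\|_E\le C\big(T_K+T_{K'}+h\|v\|_{L^2(K\cup K')}\big).$$

By continuity of $v$, the polynomial $q_E$ vanishes on the hyperplane of $E$. If $E$ is as in the hypothesis, we recover $q_E$ on $B(x_E,h)$ by integrating $Z_Eq_E$ from that hyperplane along segments of length at most $Ch/\lambda$. As $Z_Eq_E$ has degree at most $p-1$, this yields $\|q_E\|_E\le C\lambda^{-p}h\|Z_Eq_E\|_E$. Summing over these facets, we get

$$\sum\|q_E\|_E^2\le C\lambda^{-2p}D^2 . \tag{21}$$

Finally, let $\tilde v(x):=\int k_1(\xi)v(x+h\xi/2)\,d\xi$ for $x\in\mathbb R^d$. This operation reproduces polynomials of degree $p$. If $x\in K$, then on each simplex meeting $B(x,h/2)$ the difference $v-v_K$ is a sum of boundedly many polynomials $\pm q_E$, with $E$ meeting that ball. Consequently,
$$|v(x)-\tilde v(x)|+h^{p+1}|\nabla^{p+1}\tilde v(x)|\le Ch^{-d/2}\sum_{E\cap B(x,h/2)\neq\emptyset}\|q_E\|_E .$$
Let $G'$ be the $\eta$-neighbourhood of $G$ in $\mathbb R^d$. Taylor's formula gives
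$$\|v-S_\eta v\|_{L^2(G)}\le C\|v-\tilde v\|_{L^2(G')}+C\eta^{p+1}\|\nabla^{p+1}\tilde v\|_{L^2(G')} .$$
The last two estimates and (21) imply (20). □

We call the meshes *transversal* in an open set $U\subset\Omega$ if there is a $\lambda>0$ such that $|n_E\cdot\nabla u_0(x_E)|\ge\lambda$ for all small $h$ and all facets with $x_E\in U$. For small $\rho$ the same bound then holds, with $\lambda/2$, for $u=F(a)$ and every $a\in\mathcal B$.

**Remark 1.** Any family of meshes as above can be made transversal in $\Omega$ by moving each vertex by an arbitrarily small fixed fraction of $h$. This is a simple case of Thurston's jiggling [18].

Extend $\nabla u_0$ to a neighbourhood of $\overline\Omega$, and treat the vertices there one after another. Move a vertex $x$ to a position at distance at least $ch$ from all spaces $\operatorname{aff}\{x_1,\dots,x_k\}+\mathbb R\nabla u_0(x)$, where $1\le k\le d-1$ and $x_1,\dots,x_k$ are neighbours already treated. This is possible because there are boundedly many such spaces, all of dimension less than $d$. Since $\nabla u_0$ varies by $O(h)$ on a simplex, induction on $k$ gives
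$$|\det(\nabla u_0(x_E),x_2-x_1,\dots,x_d-x_1)|\ge ch^{d-1}$$
for the vertices $x_1,\dots,x_d$ of each facet $E$ and small $h$. This is transversality.

In the plane, regular refinement preserves the edge directions within each triangle. Refining one sufficiently fine mesh of this kind therefore gives a nested transversal family.

By Lemma 3, the operator $F'(a_0)^*$ damps $\psi_\eta$ by the factor $\eta^{s+2}$. A finite element approximation of $\psi_\eta$ has an error of size $(h/\eta)^{p+1}$ on the scale of the mesh, for which one expects damping by $h^{s+1}$ only. The two contributions balance at $\eta=\ell$, where

$$\ell:=h^{\frac{s+p+2}{s+p+3}},\qquad\text{so that}\qquad (h/\ell)^{p+1}=h^\gamma,\qquad\ell^{s+2}=h^{s+1+\gamma}. \tag{22}$$

**Theorem 1.** *Let (7) hold, and let $\rho$ be sufficiently small.*

1. *For all $a\in\mathcal B$, the operator $A^*$ is injective on $Y_h$, and*
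$$\|A^\sharp\|\le Ch^{-s-2},\qquad\|AA^\sharp\|\le C\big(1+h^{s+1}\|A^\sharp\|\big). \tag{23}$$
*For $a=a_0$ and small $h$, one has $\|A^\sharp\|\ge ch^{-s-1-\gamma}$.*
2. *If the meshes are transversal in $\Omega$, then $\|A^\sharp\|\le Ch^{-s-1-\gamma}$ and $\|AA^\sharp\|\le Ch^{-\gamma}$ for all $a\in\mathcal B$.*
3. *If the meshes are transversal in some ball, then $\|AA^\sharp\|\ge ch^{-\gamma}$ for $a=a_0$ and small $h$. Such a ball exists whenever the normals of all facets meeting $\Omega$ belong to one finite set, as they do under repeated regular (Freudenthal) refinement of a fixed mesh.*

*Proof.* 1. By (18) with $\eta=\varepsilon_0h$ and (19), we have $\|v\|\le Ch^{-s-2}\|A^*v\|_s$ on $Y_h$ if $\rho$ is small. Hence $Q_hA$ maps $X$ onto $Y_h$, and
$$\|A^\sharp\|=\sup_{0\ne v\in Y_h}\frac{\|v\|}{\|A^*v\|_s}\le Ch^{-s-2}.$$
The operator $P:=A^\sharp A$ is the orthogonal projection onto $A^*Y_h$. The operator $\Pi:=AA^\sharp$ satisfies $Q_h\Pi=Q_h$, so (16) gives the second estimate in (23).

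Taking adjoints, we see that $\Pi^*=(A^\sharp)^*A^*$ is a projection onto $Y_h$ and that, for $\psi\in Y$,

$$A^*\Pi^*\psi=PA^*\psi,\qquad\psi-\Pi^*\psi=(I-\Pi^*)(I-Q_h)\psi . \tag{24}$$

It follows that

$$\|\psi\|\le\|A^\sharp\|\,\|A^*\psi\|_s+C\big(1+h^{s+1}\|A^\sharp\|\big)\|(I-Q_h)\psi\| . \tag{25}$$

For $a=a_0$ and $\psi=\psi_\ell$, the relations (14), (15) and (22) turn this into $1\le Ch^{s+1+\gamma}\|A^\sharp\|+Ch^\gamma$. This proves the lower bound.

2. Let $G:=\Omega$ in case 2, and let $G$ be a smaller concentric ball in case 3. Adding (18) and (20) with $\eta=\ell$, we obtain for small $h$ and $v\in Y_h$

$$\|v\|_{L^2(G)}\le Ch^{-s-1-\gamma}\|A^*v\|_s+C\big(h^{1-\gamma}+\|a-a_0\|_s\big)\|v\| . \tag{26}$$

If $G=\Omega$, the last term can be absorbed, which gives the bound for $\|A^\sharp\|$. The remaining values of $h$ and the bound for $\|AA^\sharp\|$ are covered by (23).

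3. Let $a=a_0$, take $\psi:=\psi_{\varepsilon\ell}$ supported in $G$, and put $v:=\Pi^*\psi$. By (24) and (14),
$$\|A^*v\|_s\le C\varepsilon^{s+2}h^{s+1+\gamma}.$$
If $\|\psi-v\|\le\frac12$, then (26) gives $\frac12\le C\varepsilon^{s+2}+Ch^{1-\gamma}$. This is false for a fixed small $\varepsilon$ and all small $h$. Hence, by (24) and (15),
$$\tfrac12\le\|\psi-v\|\le C(1+\|\Pi\|)h^\gamma .$$

For the last assertion, choose a unit vector $\xi$ that is orthogonal to none of the finitely many normals. At a point of $\overline\Omega$ where $\xi\cdot x$ is maximal, $\xi$ is normal to $\partial\Omega$, so $\nabla u_0$ is a nonzero multiple of $\xi$. By continuity, the meshes are transversal in a ball in $\Omega$ near that point. □

**Remark 2.** By (12), the range of $F'(a_0)$ is dense, and the normalized nodal bases of $Y_h$ are uniformly $L^2$-stable. Thus [9, Lemma 1] applies, and each of the conditions (25) and (26) of [9] would imply boundedness of $\|AA^\sharp\|$. In the situation of part 3, both conditions therefore fail for $A=F'(a_0)$.

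We turn to the nonlinear iteration. As in [9], we assume

$$h_n\to0,\qquad 1\le h_n/h_{n+1}\le r \tag{27}$$

for some $r>1$. The spaces $Y_{h_n}$ need not be nested. We write $A_\dagger:=F'(a^\dagger)$ and $A_{\dagger,n}^\sharp:=(Q_{h_n}A_\dagger)^\dagger Q_{h_n}$. Let $\beta\in[0,1]$ be such that

$$\|A_{\dagger,n}^\sharp\|\le Ch_n^{-s-1-\beta}. \tag{28}$$

By Theorem 1, the value $\beta=1$ is always admissible, and $\beta=\gamma$ is admissible for meshes transversal in $\Omega$. In both cases the constant is uniform in $a^\dagger\in\mathcal B$.

**Theorem 2.** *Let (7) and (27) hold. There is a $\rho_1>0$, depending among other things on $h_0$ and $r$, such that the following holds for every $a^\dagger\in a_0+X$ with $\|a^\dagger-a_0\|_s\le\rho_1$ and every $\beta$ as in (28).*

1. *If $\delta=0$, the iterates (3) are well defined and $\|a_n-a^\dagger\|_s\to0$. For noisy data, let $N=N(\delta)$ satisfy $N\to\infty$ and $\delta h_N^{-s-1-\beta}\to0$ as $\delta\to0$. Then $a_N$ is well defined for small $\delta$, and $\|a_N-a^\dagger\|_s\to0$.*
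2. *Assume in addition (4) with $0<\nu\le\frac12$. If $\delta=0$, then $\|a_n-a^\dagger\|_s=O(h_n^{2\nu(s+1)})$. If $\delta>0$ and $N$ is the first index with $h_N^{(2\nu+1)(s+1)+\beta}\le\delta$, then*
$$\|a_N-a^\dagger\|_s=O\Big(\delta^{\frac{2\nu(s+1)}{(2\nu+1)(s+1)+\beta}}\Big). \tag{29}$$
*The constants depend on $a^\dagger$ only through a bound for $\|\omega\|_s$ and the constant in (28).*

*Proof.* We set
$$e_n:=a_n-a^\dagger,\qquad w_n:=F(a_n)-y,\qquad R_n:=w_n-A_ne_n,\qquad P_n:=A_n^\sharp A_n,\qquad P_n^\perp:=I-P_n .$$
Then (3) becomes

$$e_{n+1}=P_n^\perp e_0+A_n^\sharp(y^\delta-y-R_n). \tag{30}$$

We measure the error and the noise by
$$\mathcal E_n:=\|e_n\|_s+h_n^{-s-1}\|w_n\|,\qquad\delta_n:=\delta\big(\|A_{\dagger,n}^\sharp\|+h_n^{-s-1}\big).$$
Let $\rho_1\le\rho$, and suppose that $\mathcal E_n\le\rho$, so that $a_n\in\mathcal B$. This holds for $n=0$ if $\rho_1$ is small.

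The decisive point is that the remainder gains the power of $h_n$ that $A_n^\sharp$ loses. By (10), (11) and (23),

$$\|R_n\|\le Ch_n^{s+2}\mathcal E_n^2,\qquad\text{and hence}\qquad\|A_n^\sharp R_n\|_s\le C\mathcal E_n^2 . \tag{31}$$

To estimate the propagated noise, let $f\in Y_{h_n}$ and $b:=A_{\dagger,n}^\sharp f$. From (23) and (11) we get $\|A_\dagger b\|\le Ch_n^{-1}\|f\|$ and $[b]\le Ch_n^{-s-1}\|f\|$. Therefore (10) and (11) give
$$\|(A_n-A_\dagger)b\|\le C\mathcal E_n\|f\| .$$
For small $\rho$, the operator $Q_{h_n}A_nA_{\dagger,n}^\sharp$ on $Y_{h_n}$ is thus within distance $\frac12$ of the identity. Since $A_n^\sharp$ yields solutions of minimal norm, $\|A_n^\sharp\|\le2\|A_{\dagger,n}^\sharp\|$. We conclude that

$$\|e_{n+1}\|_s\le\|P_n^\perp e_0\|_s+C\mathcal E_n^2+2\delta_n . \tag{32}$$

In particular, $a_{n+1}\in\mathcal B$ if $\rho$ is small and $\rho_1$ and $\delta_n$ are small compared with $\rho$.

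We next estimate the residual. By (30), we have $Q_{h_n}A_ne_{n+1}=Q_{h_n}(y^\delta-y-R_n)$, so (16) yields
$$\|A_ne_{n+1}\|\le C\big(\delta+\|R_n\|+h_n^{s+1}\|e_{n+1}\|_s\big).$$
The first estimate in (10), applied to $a_n$ and $a_{n+1}$, gives
$$\|w_{n+1}-R_n-A_ne_{n+1}\|\le C\rho\big(\|w_{n+1}\|+\|w_n\|\big).$$
Combining these two bounds with (27), (31) and (32), we arrive at
$$\mathcal E_{n+1}\le C\rho\,\mathcal E_n+C\big(\|P_n^\perp e_0\|_s+\delta_n\big).$$

Fix $\rho$ so that $C\rho\le q:=\frac12r^{-s-1}$. If $\rho_1$ and $\delta_0,\dots,\delta_{n-1}$ are below a fixed threshold, induction shows that $\mathcal E_n\le\rho$ and

$$\mathcal E_n\le q^n\mathcal E_0+C\sum_{j<n}q^{n-1-j}\big(\|P_j^\perp e_0\|_s+\delta_j\big). \tag{33}$$

By (28), we have $\delta_j\le C\delta h_N^{-s-1-\beta}$ for $j\le N$.

It remains to estimate $b:=P_j^\perp e_0$. It satisfies $Q_{h_j}A_jb=0$ and $\|b\|_s^2=(b,e_0)_X$. By (17), $\|b\|_s\le\mu(h_j)$, where
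$$\mu(h):=\sup\big\{(b',e_0)_X:\ b'\in X,\ \|b'\|_s\le1,\ \|b'\|\le Ch^{s-1}\big\}.$$
A bounded sequence in $X$ that tends to zero in $L^2$ tends to zero weakly in $X$. Hence $\mu(h)\to0$ as $h\to0$, and part 1 follows from (33).

For part 2, note that (17), (10) and $\mathcal E_j\le\rho$ imply $\|A_\dagger b\|\le Ch_j^{s+1}\|b\|_s$. Under (4), the interpolation inequality then gives
$$\|b\|_s^2\le\|\omega\|_s\|A_\dagger b\|^{2\nu}\|b\|_s^{1-2\nu}\le C\|\omega\|_s\,h_j^{2\nu(s+1)}\|b\|_s .$$
Since $h_j\le r^{n-j}h_n$, the choice of $q$ and (33) yield
$$\mathcal E_n\le C\big(h_n^{2\nu(s+1)}+\delta h_n^{-s-1-\beta}\big).$$
Both rates follow. □

**Remark 3.** If $F(a_n)$ is evaluated with an $L^2$ error $\epsilon_n$, the same proof gives (33) with $\delta+\epsilon_j$ in place of $\delta$ in the definition of $\delta_j$.

For $\nu=\frac12$, condition (4) is equivalent to $a_0-a^\dagger=F'(a^\dagger)^*\omega$ with $\omega\in Y$ and the same bound on the norm of $\omega$. We now show that the loss in (29) is a property of the nonlinear iteration itself. It remains even if the stopping index is chosen with knowledge of $a^\dagger$. We assume

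$$\dim(Y_{h_0}+\dots+Y_{h_n})\le Ch_n^{-d}, \tag{34}$$

which holds if the spaces are nested, as in [9], or if $\inf_nh_n/h_{n+1}>1$.

**Theorem 3.** *Let (7), (27) and (34) hold, and let $\kappa>0$. There is a $c>0$ such that for every small $\delta>0$ one can find $a^\dagger\in\mathcal B$ and $y^\delta\in Y$ with*
$$a_0-a^\dagger=F'(a^\dagger)^*\omega,\qquad\|\omega\|\le\kappa,\qquad\|y^\delta-F(a^\dagger)\|\le\delta,$$
*for which all iterates (3) are well defined and*
$$\inf_{n\ge0}\|a_n-a^\dagger\|_s\ge c\,\delta^{\frac{s+1}{2s+2+\gamma}} .$$

For small $\kappa$ and meshes transversal in $\Omega$, this matches the upper bound (29) with $\nu=\frac12$ and $\beta=\gamma$.

*Proof.* We may assume that $\kappa$ is small. Define $h$ by $\delta=h^{2s+2+\gamma}$, let $\ell$ be given by (22), and put $t:=h^{s+1}$. Then $\delta=t\,\ell^{s+2}$, and we must bound the errors from below by $ct$. We construct a solution that the meshes with $h_n\ge h$ miss, and a data error that all finer meshes amplify.

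*The solution.* Consider the linear combinations $\phi$ of translates of one radial bump function, supported in disjoint balls of radius $\varepsilon h$ in $\Omega$. By (34), we can fix $\varepsilon$ so that the number of balls exceeds the dimension of $\sum_{h_n\ge h}Y_{h_n}$. With $Z=\nabla u_0\cdot\nabla$ and small $h$, we have
$$\|Z\phi\|\ge ch^{-1}\|\phi\|,\qquad\|\phi\|_{s+2}\le Ch^{-s-2}\|\phi\| .$$
By counting dimensions, there is an $\omega=Z\phi$ with $\|\omega\|=\kappa$ such that $b:=A_0^*\omega$ satisfies

$$Q_{h_n}A_0b=0\qquad\text{whenever }h_n\ge h . \tag{35}$$

Estimate (13) with $v=\omega$ gives $\kappa\le C(t^{-1}\|b\|_s+h\kappa)$. The last mesh size occurring in (35) is at most $rh$. Hence (17) gives $\|b\|_s^2=\langle A_0b,\omega\rangle\le C\kappa t\|b\|_s$, as well as a bound for $\|b\|$. Altogether,

$$c\kappa t\le\|b\|_s\le C\kappa t,\qquad\|b\|\le Ch^{s-1}\|b\|_s . \tag{36}$$

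For small $\kappa$, the map $a\mapsto a_0-F'(a)^*\omega$ takes $\mathcal B$ into itself and has Lipschitz constant at most $\frac15$, by (9). Its fixed point $a^\dagger$ satisfies the source condition and

$$\|a_0-a^\dagger-b\|_s\le\tfrac14\|b\|_s . \tag{37}$$

*The data.* Let $\eta:=\Lambda\ell$, with a constant $\Lambda\ge1$ to be fixed below. By (12) and (14), there is a $g\in X$ with
$$A_0g=\tfrac\delta2\psi_\eta,\qquad\|g\|_s\le C\delta\eta^{-s-2}\le Ct,\qquad\|g\|\le C\delta\eta^{-2}.$$
Put $\tilde a:=a^\dagger+g$ and $y^\delta:=F(\tilde a)$. For $a$ with $\|a-a_0\|_s\le Ct$, estimate (9) gives

$$\|(F'(a)-A_0)g\|\le Ct\delta\eta^{-2}=o(\delta). \tag{38}$$

Integrating $F'$ from $a^\dagger$ to $\tilde a$ shows that $\|y^\delta-F(a^\dagger)\|\le\delta$ for small $\delta$.

*The iterates.* The data are exact for $\tilde a$, and $\|\tilde a-a_0\|_s\le Ct$. We apply the proof of Theorem 2 to the solution $\tilde a$ with noise level zero. All iterates are well defined, and the error measure in (33) stays below $Ct$. In particular, $\|a_n-a_0\|_s\le Ct$ for all $n$. From (30) and (31) we obtain, in $X$ and uniformly in $n$,

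$$a_{n+1}-a^\dagger=P_n^\perp(a_0-a^\dagger)+P_ng+O(t^2). \tag{39}$$

The first two terms are orthogonal, so it suffices to bound one of them from below by $ct$. The error of $a_0$ itself is at least $ct$ by (36) and (37).

Suppose that $h_n\ge h$. Then (35) gives $P_nb=A_n^\sharp(A_n-A_0)b$. By (23), (9) and (36),
$$\|P_nb\|_s\le Ch^{-s-2}\,t\,h^{s-1}\|b\|_s=Ch^{s-2}\|b\|_s .$$
Since $s\ge3$, this is at most $\frac14\|b\|_s$ for small $\delta$. With (37) we get $\|P_n^\perp(a_0-a^\dagger)\|_s\ge\frac12\|b\|_s\ge ct$.

Suppose now that $h_n<h$. By (38),
$$\tfrac\delta4\le\langle A_ng,\psi_\eta\rangle=(P_ng,A_n^*\psi_\eta)_X+\langle A_nP_n^\perp g,(I-Q_{h_n})\psi_\eta\rangle .$$
By (17) and (15), the last term is at most
$$Ch^{s+1}\,\delta\eta^{-s-2}\,(h/\eta)^{p+1}=C\delta\Lambda^{-s-p-3}.$$
Here $C$ does not depend on $\Lambda$, and we fix $\Lambda$ so that this is at most $\delta/8$. Moreover, (14) and (9) give
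$$\|A_n^*\psi_\eta\|_s\le C\eta^{s+2}+Ct\eta^{s+1}\le C\eta^{s+2}.$$
Hence $\|P_ng\|_s\ge c\delta\eta^{-s-2}\ge ct$, which completes the proof. □

## 3 A model problem

We now take $d=2$ and hat functions ($p=1$) on the standard grid of right triangles. This grid is cut out by the lines
$$\mathbf n\cdot x\in\tfrac h2\mathbb Z,\qquad\mathbf n\in\mathcal N:=\{(1,0),(0,1),(1,-1)\}.$$

Let $a$ be smooth and positive, with $\nabla u\neq0$ on $\overline\Omega$. Such an $a$ can play the role of $a_0$ in Section 2, so (18) holds without its last term.

For $x\in\overline\Omega$ and $\mathbf n\in\mathcal N$, let $m(x,\mathbf n)$ be the least $j\ge0$ with $Z^j(\mathbf n\cdot\nabla u)(x)\ne0$, or $\infty$ if there is none. This is the order of contact between the flux line through $x$ and the corresponding mesh direction. Let $m$ be the supremum of these numbers.

The function $\mathbf n\cdot\nabla u$ has opposite signs at points of the outer boundary where $\mathbf n\cdot x$ is maximal and minimal. It therefore vanishes somewhere in $\Omega$. Thus $m\ge1$, and the standard grid is never transversal in $\Omega$.

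**Theorem 4.** *In this setting the following holds for small $h$.*

1. *If $m<\infty$, then $\|A^\sharp\|\le Ch^{-s-1-\frac m{m+1}}$. If the order $m$ is attained at an interior point, then also $\|A^\sharp\|\ge ch^{-s-1-\frac m{m+1}}$.*
2. *If some flux line contains a straight segment parallel to a mesh line, then $ch^{-s-2}\le\|A^\sharp\|\le Ch^{-s-2}$.*

*Proof.* *Upper bounds.* For part 2 see (23). For part 1, let $\beta:=m/(m+1)\in[\frac12,1)$ and
$$G_\lambda:=\{x\in\Omega:|\mathbf n\cdot\nabla u(x)|\ge\lambda\ \text{ for all }\mathbf n\in\mathcal N\}.$$

We parametrize the flux lines by the value of $u$, which identifies $\overline\Omega$ with $\Gamma_0\times[0,1]$. By compactness, each flux line splits into boundedly many arcs on each of which one derivative of $\mathbf n\cdot\nabla u$, of order at most $m$, is uniformly bounded away from zero.

Recall the sublevel set estimate (see, e.g., [2]): if $j\ge1$ and $|f^{(j)}|\ge1$ on an interval, then the set $\{|f|\le\lambda\}$ has measure at most $C_j\lambda^{1/j}$. For small $\lambda$, the part of any flux line outside $G_\lambda$ therefore has measure at most $C_1\lambda^{1/m}$.

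Divide $[0,1]$ into intervals of length between $2C_1\lambda^{1/m}$ and $4C_1\lambda^{1/m}$. At least half of each interval belongs to $G_\lambda$. Poincaré's inequality on these intervals, integrated over $\Gamma_0$, gives

$$\|f\|\le C\|f\|_{L^2(G_\lambda)}+C\lambda^{1/m}\|Zf\|\qquad\text{for }f\in H^1(\Omega). \tag{40}$$

We also need a bound for $ZS_\eta v$. The integral kernel $k_\eta(x,x')$ of $S_\eta$ vanishes for $|x-x'|>\eta$ and satisfies $|(Z_x+Z_{x'})k_\eta|\le C\eta^{-d}$. Hence
$$\langle ZS_\eta v,\varphi\rangle=-\langle v,ZS_\eta^*\varphi\rangle+O(\|v\|\,\|\varphi\|),$$
and (13) yields

$$\|ZS_\eta v\|\le C\big(\eta^{-s-2}\|A^*v\|_s+\|v\|\big). \tag{41}$$

Fix $\theta\in(0,1)$, and suppose that some $v\in Y_h$ has $\|v\|=1$ and $\|A^*v\|_s\le\theta h^{s+1+\beta}$. For small $h$ we then have $D\le2\theta h^\beta$ in (20). Let $J$ be the least integer with $2^{J(s+2)}\ge h^{\beta-1}$, and put
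$$\eta_j:=2^j\varepsilon_0h,\qquad f_j:=(S_{\eta_j}-S_{\eta_{j+1}})v,\qquad\lambda_j:=\theta^{1/2}8^jh^\beta .$$

For $0\le j<J$ we have $\lambda_j\le h^{\beta-3(1-\beta)/(s+2)}\le h^{1/5}$. Also $(\eta_{j+1}+2h)/\lambda_j\to0$ as $h\to0$, uniformly in $j$. So (40) applies with $\lambda=\lambda_j$. Lemma 4 applies on $G_{\lambda_j}$, for both $\eta_j$ and $\eta_{j+1}$, with a fixed multiple of $\lambda_j$ in place of $\lambda$. Together with (41) we obtain
$$\|f_j\|_{L^2(G_{\lambda_j})}\le C\lambda_j^{-1}4^j\theta h^\beta=C\theta^{1/2}2^{-j},\qquad\|Zf_j\|\le C2^{-j(s+2)}h^{\beta-1}.$$
Since $\beta/m=1-\beta$, inequality (40) gives $\|f_j\|\le C\theta^{1/(2m)}2^{-j}$.

By (18), $\|S_{\eta_J}v\|\le C\theta$. With (19) we arrive at
$$1\le\tfrac12+\|S_{\eta_J}v\|+\sum_{j<J}\|f_j\|\le\tfrac12+C\theta^{1/(2m)},$$
where $C$ does not depend on $\theta$. For small $\theta$ this is impossible, which proves the upper bound.

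*Lower bounds.* Place the origin at an interior point where the order $m$ is attained, or inside the straight segment. Rotate the coordinates so that the relevant mesh lines are $x_2=\text{const}$. Let $h'\asymp h$ be their spacing, and let $x_2=c_h$ be the one nearest to the origin. Put $\sigma:=h^{1/(m+1)}$ in part 1, and let $\sigma$ be a small constant in part 2.

In part 1, the flux line through the origin satisfies $x_2=O(|x_1|^{m+1})$, and $\partial_2u=O(|x_1|^m)$ on it. In part 2, $\partial_2u(x_1,0)=0$ near the origin. In both cases,

$$|\partial_2u(x_1,c_h)|\le Ch/\sigma\qquad\text{for }|x_1|\le\sigma . \tag{42}$$

Choose a compactly supported, continuous, piecewise linear function $f\ne0$ on $\mathbb R$, with integer knots, whose moments up to order $s+2$ vanish. Let $\Psi$ be the compactly supported solution of $-\Psi''=f$. With $0\ne\chi\in C_0^\infty(-1,1)$ and $\tau:=(x_2-c_h)/h'$, set
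$$\psi:=\chi(x_1/\sigma)f(\tau),\qquad z:=h'^2a^{-1}\chi(x_1/\sigma)\Psi(\tau).$$
Then $\|\psi\|\asymp(\sigma h)^{1/2}$. The function $f(\tau)$ is linear on each triangle, so nodal interpolation gives
$$\|(I-Q_h)\psi\|\le C\frac h\sigma\|\psi\| .$$

Write $\partial_2u(x)=\partial_2u(x_1,c_h)+h'\tau\,\vartheta_0(x)$, with $\vartheta_0$ smooth. Differentiating $z$ and using (42), we find that $Zz$ and $L_az-\psi$ are finite sums of terms
$$\alpha(x_1)\,\vartheta(x)\,\Phi(\tau),\qquad\Phi(\tau)\in\{\Psi(\tau),\ \Psi'(\tau),\ \tau\Psi'(\tau)\}.$$
In these terms, $\vartheta$ is smooth with bounds independent of $h$, and $\alpha$ is supported in $[-\sigma,\sigma]$. Moreover, $|\alpha|\le Ch^2/\sigma$ in the case of $Zz$, and $|\alpha|\le Ch/\sigma$ in the case of $L_az-\psi$.

The moments of each $\Phi$ vanish up to order $s$. For $k\le s+1$, we may therefore integrate by parts $k$ times in $x_2$ and obtain
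$$|\langle\varphi,\alpha\vartheta\Phi\rangle|\le Ch^k\sup|\alpha|\,\|\varphi\|_k\|\psi\| .$$
By (8) and (9), it follows for $b\in X$ that
$$|\langle Ab,\psi\rangle|\le|\langle b,Zz\rangle|+|\langle Ab,L_az-\psi\rangle|\le C\frac{h^{s+2}}\sigma\|b\|_s\|\psi\| .$$
Now (25) gives $1\le Ch^{s+2}\sigma^{-1}\|A^\sharp\|+Ch/\sigma$. Hence $\|A^\sharp\|\ge c\sigma h^{-s-2}$, which proves both lower bounds. □

Applying Theorem 4 at $a=a^\dagger$ verifies (28), and we obtain the following.

**Corollary 1.** *Let $d=2$, and use hat functions on the standard grids with $h_n=2^{-n}h_0$. Let $a^\dagger\in C^\infty(\overline\Omega)$ be as in Theorem 2, with finite order of contact $m$. Then the conclusions of Theorem 2 hold with $\beta=m/(m+1)$.*

As an example, take $a\equiv1$, $s=3$ and $p=1$, and let $\Omega$ be the region between two circles. For concentric circles the flux lines are radial. For eccentric circles they are circular arcs, apart from two segments on the line through the centres. If that line is not parallel to a mesh line, then $m=1$. Theorems 1 and 4 give these exact orders.

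| Domain | Mesh | Order of $\lVert A^\sharp\rVert$ |
|---|---|---|
| Concentric circles | Standard grid | $h^{-5}$ |
| Eccentric circles, line of centres not a mesh direction | Standard grid | $h^{-9/2}$ |
| Either | Standard grid perturbed as in Remark 1 | $h^{-30/7}$ |

## 4 Conclusions and Remarks

For problem (1) in several dimensions, the mesh size alone does not determine the amount of regularization. On transversal meshes, the finest scale resolved across the flux lines is the length $\ell\gg h$ from (22).

Two measures that help in forward computations have the opposite effect on the stability of the projected equation. Aligning the mesh with the flux lines can raise $\|A^\sharp\|$ to the order $h^{-s-2}$. Raising the polynomial degree increases $\gamma$, and thereby lowers the best attainable worst-case rate.

Under the assumptions of Theorem 3, no choice of degree, mesh orientation or stopping rule gives the rate $O(\sqrt\delta)$ uniformly on the source set. To reach that rate one has to leave this class of discretizations or add further regularization.

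Our stopping rules are a priori, and sharpness of (29) has been proved only for $\nu=\frac12$ on transversal meshes. We have not treated the frozen iteration, graded or anisotropic meshes, or potentials with critical points.

## Appendix

This appendix contains the proofs of Lemmas 1, 2 and 3.

*Proof.* (Lemma 1) Multiplication by an $H^s$ function is bounded on $H^k$ for $0\le k\le s$. By elliptic regularity for $a_0$ and a Neumann series, $L_a^{-1}:H^{k-1}\to H^{k+1}\cap H_0^1$ is uniformly bounded for these $k$ and depends Lipschitz continuously on $a\in\mathcal B$. With $\bar u:=F(\bar a)$ we have

$$L_{\bar a}w=\operatorname{div}(e\nabla u),\qquad L_aw=\operatorname{div}(e\nabla\bar u). \tag{43}$$

This gives $\|w\|_{s+1}\le C\|e\|_s$, as well as (8) and (9). In particular, $u$ is bounded in $C^2(\overline\Omega)$ and $|\nabla u|\ge c$, uniformly on $\mathcal B$. By the maximum principle, $\nabla u$ points into $\Omega$ on $\Gamma_0$ and out of $\Omega$ on $\Gamma_1$.

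The inequalities of Hölder and Sobolev give $\|ef\|_1\le C[e]\|f\|_1$. For $f\in H_0^1$ and $z\in H^2\cap H_0^1$ we have
$$\langle L_a^{-1}\operatorname{div}(e\nabla f),L_az\rangle=\langle f,\operatorname{div}(e\nabla z)\rangle .$$
Therefore, for any $e\in H^s$,

$$\|L_a^{-1}\operatorname{div}(e\nabla f)\|\le C[e]\,\|f\| . \tag{44}$$

Now (10) follows from the identities
$$w-Ae=L_a^{-1}\operatorname{div}(e\nabla w),\qquad(F'(\bar a)-A)b=L_{\bar a}^{-1}\operatorname{div}\big(e\nabla(Ab)+b\nabla w\big).$$

For (11) we use the usual weighted energy estimate for the transport equation; compare the stability estimate in [16, Proposition 3]. Let $\zeta\in H^1(\Omega)$ vanish on $\Gamma_0$. The boundary term on $\Gamma_1$ is nonnegative, so
$$2\int_\Omega \exp(-2Mu)\,\zeta\,Z\zeta\ge\int_\Omega \exp(-2Mu)\big(2M|\nabla u|^2-\Delta u\big)\zeta^2 .$$
For all large $M$ this implies

$$cM\|\exp(-Mu)\zeta\|\le\|\exp(-Mu)Z\zeta\| . \tag{45}$$

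Since $\operatorname{div}(e\nabla u)=aZ(e/a)$, we get $\|e\|\le C\|\operatorname{div}(e\nabla u)\|\le C\|w\|_2$ from (43). By (8), the same holds for the pair $(b,Ab)$. Interpolating between $\|w\|\le h^{s+1}\mathcal E$ and $\|w\|_{s+1}\le C\mathcal E$ gives $\|e\|\le Ch^{s-1}\mathcal E$.

Finally, let $s_0:=\max\{d,3\}/2$. The Gagliardo–Nirenberg inequalities yield
$$[e]\le C\|e\|^{1-s_0/s}\|e\|_s^{s_0/s}\le Ch^{(s-1)(s-s_0)/s}\mathcal E .$$
By (7), we have $s\ge3$ and $s-s_0\ge\frac32$, so the exponent of $h$ is at least $1$. □

*Proof.* (Lemma 2) We solve
$$Z\zeta=f:=a^{-1}L_{a_0}\phi,\qquad\zeta|_{\Gamma_0}=0 .$$
Suppose first that $a$ is smooth. Every flux line runs from $\Gamma_0$ to $\Gamma_1$, so integration along the flux lines gives a smooth solution. It vanishes near $\Gamma_0$, because $f$ has compact support. By (45), $\|\zeta\|\le C\|f\|$.

Apply (45) to $\partial^\alpha\zeta$ for $|\alpha|=s$. The commutator $[\partial^\alpha,Z]\zeta$ consists of products of $k$ derivatives of $\nabla u$ with $s-k+1$ derivatives of $\zeta$, where $1\le k\le s$. The terms with $k=1$ have bounded coefficients. After summation over $\alpha$, they are absorbed by fixing $M$ large.

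For $k\ge2$, the multiplication $H^{s-k}\times H^{k-5/4}\to L^2$ is bounded, since $s-\frac54>\frac d2$. Thus
$$\|\zeta\|_s\le C\big(\|f\|_s+\|\zeta\|_{s-1/4}\big).$$
Interpolation and the $L^2$ bound give $\|\zeta\|_s\le C\|f\|_s$.

The constants are uniform for $a$ in an $H^s$ neighbourhood of $a_0$, regardless of the boundary values of $a$. Approximating a general $a\in\mathcal B$ by smooth coefficients and taking a weak limit, we obtain a solution $\zeta\in X$ with the same bounds.

The function $b:=a\zeta$ satisfies the first two estimates in (12), and $\operatorname{div}(b\nabla u)=L_{a_0}\phi$. Hence
$$Ab-\phi=L_a^{-1}\operatorname{div}\big((a-a_0)\nabla\phi\big),$$
and the third estimate follows from (44).

To prove (13), take $b:=-a\Delta\phi\in X$, so that $\|b\|_s\le C\|\phi\|_{s+2}$. Let $\mathbf j:=a\nabla u$, which is divergence free. For smooth $z$ vanishing on $\partial\Omega$, formula (8) and integration by parts give $\langle Ab-Z\phi,L_az\rangle=\langle\phi,Wz\rangle$, where
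$$\begin{aligned}Wz&=\Delta(\mathbf j\cdot\nabla z)-\operatorname{div}\big(\mathbf j\,\Delta z+(\nabla a\cdot\nabla z)\nabla u\big)\\&=\sum_i\Big(\partial_i(\partial_i\mathbf j\cdot\nabla z)+\partial_i\mathbf j\cdot\nabla\partial_iz\Big)-\operatorname{div}\big((\nabla a\cdot\nabla z)\nabla u\big).\end{aligned}$$
The third derivatives of $z$ have cancelled. The coefficients $\partial_i\mathbf j$, $\nabla a$ and $\nabla u$ are bounded in $H^{s-1}$, and $s-1>d/2$, so they are bounded multipliers on $L^2$ and on $H^1$. Hence $\|Wz\|\le C\|z\|_2\le C\|L_az\|$.

By density, $\|Ab-Z\phi\|\le C\|\phi\|$. Taking the inner product with $v$ gives (13). □

*Proof.* (Lemma 3) Let $a=a_0$. Since $d\ge2$, on a smaller ball inside $G$ there is a smooth function $\xi$ with $Z\xi=0$ and $\nabla\xi\ne0$. For any fixed test function $\chi$ on that ball, repeated integration by parts gives

$$\Big|\int f\chi\exp(i\xi/\eta)\Big|\le C_k\eta^k\|f\|_k . \tag{46}$$

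Fix a real $\chi\ne0$, and let $\psi_\eta$ be the function $\chi\cos(\xi/\eta)$ divided by its $L^2$ norm. This norm tends to $\|\chi\|/\sqrt2$, so the first two estimates in (14) hold.

For the third, put $\chi_1:=\chi/(a|\nabla\xi|^2)$ and $z:=\eta^2\chi_1\exp(i\xi/\eta)$. There are fixed test functions $\chi_2$ and $\chi_3$ such that
$$L_az=(\chi+\eta\chi_2+\eta^2\chi_3)\exp(i\xi/\eta),\qquad Zz=\eta^2(Z\chi_1)\exp(i\xi/\eta).$$
By (8), (46) and (9),
$$\Big|\int(Ab)\,\chi\exp(i\xi/\eta)\Big|\le C\eta^{s+2}\big(\|b\|_s+\|Ab\|_{s+1}\big)\le C\eta^{s+2}\|b\|_s .$$
Taking real parts completes the proof. □

## References

[1] I. Babuška, M. Suri, *On locking and robustness in the finite element method*, SIAM J. Numer. Anal. 29 (1992), 1261–1293.

[2] A. Carbery, M. Christ, J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc. 12 (1999), 981–1015.

[3] H.W. Engl, K. Kunisch, A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems 5 (1989), 523–540.

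[4] R.S. Falk, *Error estimates for the numerical identification of a variable coefficient*, Math. Comp. 40 (1983), 537–546.

[5] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems 13 (1997), 79–95.

[6] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995), 21–37.

[7] U. Hämarik, B. Kaltenbacher, U. Kangro, E. Resmerita, *Regularization by discretization in Banach spaces*, Inverse Problems 32 (2016), 035004; arXiv:1506.05425.

[8] B. Jin, Z. Zhou, *Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems*, SIAM J. Numer. Anal. 59 (2021), 119–142.

[9] B. Kaltenbacher, *A projection-regularized Newton method for nonlinear ill-posed problems and its application to parameter identification problems with finite element discretization*, SIAM J. Numer. Anal. 37 (2000), 1885–1908.

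[10] B. Kaltenbacher, *Regularization by projection with a posteriori discretization level choice for linear and nonlinear ill-posed problems*, Inverse Problems 16 (2000), 1523–1539.

[11] B. Kaltenbacher, J. Offtermatt, *A convergence analysis of regularization by discretization in preimage space*, Math. Comp. 81 (2012), 2049–2069.

[12] S. Kindermann, *Projection methods for ill-posed problems revisited*, Comput. Methods Appl. Math. 16 (2016), 257–276.

[13] P. Mathé, S.V. Pereverzev, *Optimal discretization of inverse problems in Hilbert scales. Regularization and self-regularization of projection methods*, SIAM J. Numer. Anal. 38 (2001), 1999–2021.

[14] J. Moser, *A rapidly convergent iteration method and non-linear partial differential equations I*, Ann. Scuola Norm. Sup. Pisa 20 (1966), 265–315.

[15] F. Natterer, *Regularisierung schlecht gestellter Probleme durch Projektionsverfahren*, Numer. Math. 28 (1977), 329–341.

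[16] R. Nickl, G.P. Paternain, *On some information-theoretic aspects of non-linear statistical inverse problems*, arXiv:2107.09488, 2021.

[17] G.R. Richter, *An inverse problem for the steady state diffusion equation*, SIAM J. Appl. Math. 41 (1981), 210–221.

[18] W. Thurston, *The theory of foliations of codimension greater than one*, Comment. Math. Helv. 49 (1974), 214–231.

[19] G. Vainikko, U. Hämarik, *Projection methods and self-regularization in ill-posed problems*, Soviet Math. (Iz. VUZ) 29 (1985), no. 10, 1–20.
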